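# A Short Proof and a Corrected Statement of the Convergence Theorem for a Parallel Inertial Algorithm with Armijo Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of weak convergence for the parallel inertial algorithm of Kankam, Wongjak, Kotcharerg and Cholamjiak for common nonmonotone equilibrium problems. As in their paper, the bifunctions are defined on a whole real Hilbert space, vanish on the diagonal, are convex in the second variable and are jointly weakly continuous. We prove that an infinite sequence of iterates converges weakly to a common solution exactly when the shrinking sets built by the algorithm have a common point. A common Minty solution is such a point once two corrections are made: the inertial point is projected onto the feasible set, and the cuts pass through the linesearch points. An example shows that the theorem as printed is false and that neither correction suffices alone. The proof needs no bound on subgradients, no error bound, no normal cone calculus and no case distinction on the step sizes.

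**MSC:** 47J25; 65K15; 90C33

**Keywords:** nonmonotone equilibrium problems; Minty solution; inertial term; Armijo linesearch; parallel algorithm

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f:H\times H\to\mathbb R$ with $f(x,x)=0$ for all $x$, the equilibrium problem [1] asks for a point of

$$EP(C,f)=\{p\in C: f(p,x)\ge 0\ \text{ for all } x\in C\}. \tag{1.1}$$

Given such bifunctions $f_1,\dots,f_N$, a *common solution* is a point of $\bigcap_{i=1}^N EP(C,f_i)$. The common Minty solutions form the set

$$CS_M=\{q\in C: f_i(x,q)\le 0\ \text{ for all } x\in C,\ i=1,\dots,N\}. \tag{1.2}$$

In 2015, Ye and He [2] solved variational inequalities without monotonicity by projecting onto the intersection of all previously computed half-spaces. In 2016, Strodiot, Vuong and Nguyen [3] and Dinh and Kim [4] developed such shrinking methods for equilibrium problems having a Minty solution. An iteration in [4] solves a strongly convex program, runs an Armijo linesearch, adds one cut and projects. Related methods that project a fixed initial point are due to Burachik and Díaz Millán [5] and to Deng, Hu and Fang [6]. Strongly convergent variants that avoid the shrinking step and joint weak continuity were recently given in [7].

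In 2018, Iyiola, Ogbuisi and Shehu [8] added inertia to the method of [4]. In 2021, Kankam, Wongjak, Kotcharerg and Cholamjiak [9] extended the inertial method to $N$ bifunctions. Their main result [9, Theorem 3.4] asserts weak convergence to a common solution when $CS_M\ne\emptyset$ and conditions (A1) and (A2) below hold.

The proofs in [5, 6, 9] share one plan. Bounded subgradients (or operator values) and the vanishing of successive differences show that the product of a step size and a residual tends to zero. Two cases are then treated, according to whether the step sizes tend to zero. The proof in [9] also relies on an error bound for level sets and on a normal cone optimality condition.

In this work we argue from the *optimal value* of the strongly convex program instead. If the weak limit were not a solution, this value would stay below a negative constant. One fixed trial step would then pass the linesearch along a subsequence, and the resulting cuts would exclude the limit itself.

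The statement in [9] needs a repair, because it is false as printed (Section 4). Its hypothesis $CS_M\neq\emptyset$ serves only to produce a point in all the shrinking sets $C_n$, and the printed algorithm may cut off every Minty solution. Under (A1) and (A2), Theorem 3.4 below proves the following.

- An infinite run, including any run of the printed algorithm, converges weakly to a common solution if and only if $\bigcap_n C_n\ne\emptyset$. This covers every instance in which the assertion of [9] is true.
- After two corrections to the algorithm, $CS_M\neq\emptyset$ suffices, with no further condition on the bifunctions or the parameters.

Step (i) of our proof is the standard argument of Alvarez and Attouch [10] and Opial [11], written out in full. The optimal value is, up to sign, the regularized gap function, and the test point in Step (ii) comes from the usual proof of the auxiliary problem principle (see [12]). Uniform lower bounds on Armijo steps near a nonstationary point are also classical in optimization. The simplification comes from the way Steps (ii)–(iv) combine these ideas, with every subgradient estimated by a value of the bifunction.

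## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $r_+=\max\{r,0\}$. We use only the following textbook facts [13].

- Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded.
- Closed convex sets are weakly closed, and $\|P_Kx-q\|\le\|x-q\|$ for $q\in K$.
- A continuous convex function $g:H\to\mathbb R$ has a subgradient at every point, and $g+\frac\rho2\|\cdot-w\|^2$ has a unique minimizer on $C$ for all $\rho>0$ and $w\in H$.

Each bifunction vanishes on the diagonal and satisfies the assumptions of [9], which are imposed there on all of $H$:

**(A1)** $f(x,\cdot)$ is convex on $H$ for each $x\in H$.

**(A2)** If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $H$, then $f(x_n,y_n)\to f(x,y)$.

By (A2), $f$ is norm continuous. It is also bounded on bounded sets, since a bounded sequence of pairs has a weakly convergent subsequence, along which $f$ converges.

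Let $\partial_2f(z,z)$ denote the subdifferential of $f(z,\cdot)$ at $z$. Since $f(z,z)=0$, condition (A1) and the definition of a subgradient give, for all $z,h\in H$,

$$f(z,z+sh)\le s f(z,z+h)\qquad\text{for } 0\le s\le 1, \tag{2.1}$$

$$\langle u,h\rangle\le f(z,z+h)\qquad\text{for } u\in\partial_2f(z,z). \tag{2.2}$$

## 3. Main results

We state the method with two choices left open, so that one proof covers both the printed and the corrected algorithm.

**Algorithm 3.1.**

**Step 1:** Fix $\eta\in(0,1)$, $\rho>0$, $\theta\in[0,1)$ and numbers $\epsilon_n\ge0$ with $\sum_n\epsilon_n<\infty$. Take $x_0,x_1\in C$, $C_1=C$ and $n=1$.

**Step 2:** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|^2\le\epsilon_n$.

**Step 3:** Put $v_n=x_n+\theta_n(x_n-x_{n-1})$, and take $w_n=v_n$ or $w_n=P_Cv_n$.

**Step 4:** For each $i$, put

$$y_n^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(w_n,y)+\frac\rho2\|y-w_n\|^2\Big\},\qquad d_n^i=y_n^i-w_n .$$

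Stop if $d_n^i=0$ for all $i$.

**Step 5:** For each $i$, try $t=1,\eta,\eta^2,\dots$ in turn. At $z=w_n+td_n^i$ select $u\in\partial_2f_i(z,z)$, and accept the trial if

$$\langle u,d_n^i\rangle\le-\frac\rho2\|d_n^i\|^2. \tag{3.1}$$

Denote the first accepted triple $(t,z,u)$ by $(t_n^i,z_n^i,u_n^i)$.

**Step 6:** For each $i$, take $c_n^i=y_n^i$ or $c_n^i=z_n^i$. Put

$$B_n^i=\{x\in H:\langle u_n^i,x-c_n^i\rangle\le0\},\qquad C_{n+1}=C_n\cap\bigcap_{i=1}^NB_n^i,\qquad x_{n+1}=P_{C_{n+1}}w_n .$$

**Step 7:** Increase $n$ by one and return to Step 2.

**Remark 3.2.**

1. The *printed form* takes $w_n=v_n$ and $c_n^i=y_n^i$. It is [9, Algorithm 3.1], with the misprint $n^{m}$ in the linesearch read as $\eta^m$.
2. The *corrected form* takes $w_n=P_Cv_n$ and $c_n^i=z_n^i$. The cut through $z_n^i$ is the one used in [4]. The projection changes nothing when $v_n\in C$, for example when $C=H$.
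3. If the algorithm stops, then $w_n\in C$ is a common solution. Indeed, let $x\in C$ and $s\in(0,1]$. Comparing the minimizer $w_n$ with $w_n+s(x-w_n)$ and using (2.1) gives $0\le sf_i(w_n,x)+\frac\rho2s^2\|x-w_n\|^2$. Now divide by $s$ and let $s\to0$.

**Lemma 3.3.** *Let each $f_i$ satisfy (A1) and (A2), and let $CS_M\ne\emptyset$. In the corrected form, every linesearch terminates and $CS_M\subset C_n$ for all $n$. In particular, all steps are well defined.*

*Proof.* Suppose that $CS_M\subset C_n$, which holds for $n=1$. Fix $i$ and omit the indices. If $d=0$, the first trial is accepted. Otherwise $w\in C$ differs from the unique minimizer $y$, so $f(w,y)<-\frac\rho2\|d\|^2$. By (2.2), the subgradient at the trial $t$ satisfies $\langle u,d\rangle\le f(w+td,y+td)$. The right-hand side tends to $f(w,y)$ as $t\to0$, so some trial is accepted.

The accepted point $z$ lies in $[w,y]\subset C$. Hence $\langle u,q-z\rangle\le f(z,q)\le0$ for all $q\in CS_M$, and so $CS_M\subset C_{n+1}$. ∎

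**Theorem 3.4.** *Let each $f_i$ satisfy (A1) and (A2). Let $\{x_n\}$ be an infinite sequence generated by Algorithm 3.1, with any choices in Steps 3 and 6. Then $\{x_n\}$ converges weakly to a point of $\bigcap_{i=1}^NEP(C,f_i)$ if and only if*

$$D:=\bigcap_{n\ge1}C_n\neq\emptyset .$$

*In particular, if $CS_M\ne\emptyset$, the corrected form either stops at a common solution or converges weakly to one.*

*Proof.* Each $C_n$ is weakly closed and contains $x_k$ for all $k\ge n$. Thus every weak cluster point of $\{x_n\}$ lies in $D$, which proves the "only if" part. The last assertion follows from the "if" part, Lemma 3.3 and Remark 3.2. So assume that $D\neq\emptyset$.

**Step (i): $x_n\rightharpoonup p$ for some $p\in D$, and $\|w_n-x_n\|\to0$.** Let $q\in D$ and $\varphi_n=\|x_n-q\|^2$. Projections onto $C$ and $C_{n+1}$ do not increase the distance to $q$, so

$$\varphi_{n+1}\le\|v_n-q\|^2=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+(\theta_n+\theta_n^2)\|x_n-x_{n-1}\|^2 .$$

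Hence $\sigma_n=(\varphi_n-\varphi_{n-1})_+$ satisfies $\sigma_{n+1}\le\theta\sigma_n+2\epsilon_n$. Summing gives $(1-\theta)\sum_{k=1}^n\sigma_k\le\sigma_1+2\sum_k\epsilon_k$, so $\sum_k\sigma_k<\infty$. The sequence $\varphi_n-\sum_{k=1}^n\sigma_k$ is nonincreasing and bounded below. Therefore $\|x_n-q\|$ converges for every $q\in D$, and $\{x_n\}$ is bounded.

If $p$ and $p'$ are weak cluster points, both lie in $D$, so

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Hence $x_n\rightharpoonup p\in D$. Since $x_n\in C$, we also have $\|w_n-x_n\|^2\le\|v_n-x_n\|^2\le\epsilon_n\to0$. In particular, $w_n\rightharpoonup p$.

Now fix $i$ and omit it from the notation. Suppose, for a contradiction, that $f(p,x)<0$ for some $x\in C$.

**Step (ii): The optimal values stay away from zero.** Let $R=\sup_n\|x-x_n\|$ and $s\in(0,1]$. Compare the minimizer $y_n$ with the point $x_n+s(x-x_n)\in C$, which converges weakly to $p+s(x-p)$. By (A2), (2.1) and $\|w_n-x_n\|\to0$,

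$$\limsup_{n\to\infty}\Big(f(w_n,y_n)+\frac\rho2\|d_n\|^2\Big)\le sf(p,x)+\frac\rho2s^2R^2 .$$

The right-hand side is negative for small $s$. So there is $\delta>0$ such that, for all large $n$,

$$f(w_n,y_n)+\delta\le-\frac\rho2\|d_n\|^2. \tag{3.2}$$

**Step (iii): Along a subsequence, one fixed trial step passes the test.** If $n$ is large and $\|d_n\|\ge1$, then (2.1) and (3.2) give

$$f\Big(w_n,w_n+\frac{d_n}{\|d_n\|}\Big)\le\frac{f(w_n,y_n)}{\|d_n\|}\le-\frac\rho2\|d_n\| .$$

Since $f$ is bounded on bounded sets, $\{d_n\}$ is bounded, and hence so is $\{z_n\}$. From now on we work along a subsequence on which $d_n\rightharpoonup d$ and $z_n\rightharpoonup z$. Then $y_n\rightharpoonup y:=p+d$.

By continuity, we can fix $t=\eta^m$ so small that $f(p+td,y+td)<f(p,y)+\delta$. By (2.2), (A2) and (3.2), for large $n$ every $u\in\partial_2f(w_n+td_n,w_n+td_n)$ satisfies

$$\langle u,d_n\rangle\le f(w_n+td_n,\,y_n+td_n)<f(w_n,y_n)+\delta\le-\frac\rho2\|d_n\|^2 .$$

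So the linesearch ends at the trial $t$ or earlier, that is, $t_n\ge t$.

**Step (iv): The cuts give a contradiction.** For either choice in Step 6, we have $c_n=w_n+\lambda_nd_n$ with $\lambda_n\in\{t_n,1\}$. Thus $\lambda_n\ge t$ for large $n$. Using in turn (3.1), $p\in B_n$, (2.2) and (A2), we obtain

$$\frac{t\rho}{2}\|d_n\|^2\le\langle u_n,w_n-c_n\rangle\le\langle u_n,w_n-p\rangle\le f(z_n,\,z_n+w_n-p)\longrightarrow f(z,z)=0 .$$

Hence $d_n\to0$, and so $f(w_n,y_n)\to f(p,p)=0$. This contradicts (3.2). Therefore $p\in EP(C,f_i)$ for every $i$. ∎

**Remark 3.5.** The theorem also applies to infinite runs without the projection in Step 3, in two common situations.

1. If $C$ is bounded, the nested nonempty sets $C_n$ are weakly compact, so $D\ne\emptyset$. The assertion of [9] then holds exactly as printed.
2. If $c_n^i=z_n^i$ and some $q\in C$ satisfies $f_i(z_n^i,q)\le0$ for all $n$ and $i$, then $q\in D$ by (2.2). This is the case when $q\in CS_M$ and all $z_n^i$ lie in $C$, or when the Minty inequalities for $q$ hold on all of $H$.

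## 4. Examples

The inclusion $CS_M\subset C_n$ is claimed in [9, Lemma 3.3]. Its proof writes the subgradient inequality with $y_n^i$ in place of $z_n^i$. It also applies the Minty inequality at $z_n^i$, which need not belong to $C$. We show that each of these defects can destroy the conclusion of the theorem.

Let $N=1$, $H=\mathbb R^2$, $C=\{(a,b):a\ge0\}$ and $f(x,y)=\langle F(x),y-x\rangle$, where

$$F(a,b)=\psi(a)\,b_+\cdot(-b,a)-2\big(0,\ (-a)_++(-b)_+\big),\qquad \psi(a)=\frac{(1+a)_+}{4(1+a^2)} .$$

The map $F$ is continuous, so (A1) and (A2) hold, and $\partial_2f(z,z)=\{F(z)\}$. For $x=(a,b)\in C$ we have $f(x,0)=2b(-b)_+\le0$, so $0\in CS_M$. Take $\rho=1$, $\eta=\frac14$, $\theta=\frac12$, $\epsilon_n=10/n^2$, and $\theta_n=0$ for $n\ge2$. Then $y_n=P_C(w_n-F(w_n))$.

**Lemma 4.1.** *In this setting, suppose that $C_2=\{(a,b):a\ge0,\ b\ge\beta\}$ with $\beta>0$. Then Algorithm 3.1 generates an infinite sequence, and this sequence does not converge to a solution.*

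*Proof.* On the convex set $Q=\{(a,b):a\ge0,\ b>0\}$, the first coordinate of $F$ is $-\psi(a)b^2<0$. Hence $f(x,x+(1,0))<0$ on $Q$, and the closed set $C_2\subset Q$ contains no solution. All iterates from $x_2$ on lie in $C_2$, so it remains to show that the run is infinite.

Suppose that $n\ge2$ and that $C_n$ contains $(s,\beta)$ for all large $s$, which holds for $n=2$. Write $w_n=x_n=(a,b)\in Q$. Since $a\psi(a)<1$,

$$y_n=\big(a+\psi(a)b^2,\ b(1-a\psi(a))\big)\in Q\setminus\{w_n\}.$$

The linesearch terminates as in Lemma 3.3, because $w_n\in C$. Since $z_n\in Q$, the first coordinate of $u_n=F(z_n)$ is negative. So, for either cut, $C_{n+1}$ again contains $(s,\beta)$ for all large $s$. ∎

**Example 4.2 (the cut through $y_n$).** Let $x_0=x_1=(0,-1)$. Then $w_1=(0,-1)$, $y_1=(0,1)$ and $d_1=(0,2)$, so (3.1) reads $\langle u,d_1\rangle\le-2$.

- The trial $t=1$ gives $u=(-\frac14,0)$ and is rejected.
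- The trial $t=\frac14$ gives $z_1=(0,-\frac12)$ and $u_1=(0,-1)$, and is accepted.

With $c_1=y_1$, Lemma 4.1 applies with $\beta=1$. Here every $v_n$ lies in $C$, so projecting in Step 3 does not help.

**Example 4.3 (the unprojected inertial point).** Let $x_0=(4,3)$, $x_1=(0,1)$, $\theta_1=\frac12$ and $w_1=v_1=(-2,0)$. Then $F(w_1)=(0,-4)$, $y_1=(0,4)$ and $d_1=(2,4)$, so (3.1) reads $\langle u,d_1\rangle\le-10$.

- The trial $t=1$ gives $u=(-4,0)$ and is rejected.
- The trial $t=\frac14$ gives $z_1=(-\frac32,1)$ and $u_1=(0,-3)$, and is accepted.

Lemma 4.1 applies with $\beta=1$ if $c_1=z_1$, and with $\beta=4$ if $c_1=y_1$. So moving the cut to $z_n$ does not suffice either.

## 5. Conclusion

Under (A1) and (A2), an infinite run of the parallel inertial algorithm converges weakly to a common solution precisely when its shrinking sets have a common point. Beyond the standard inertial estimate, the proof uses one comparison in the strongly convex program and two applications of the subgradient inequality. A common Minty solution guarantees convergence when the inertial point is projected onto $C$ and the cuts pass through the linesearch points. In general, neither correction can be omitted.
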